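# A SHORT PROOF OF THE CONTAMINATION FORMULA FOR THE MEAN–CVAR MODEL WITH MIXED–INTEGER RECOURSE

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of Branda's formula for the directional derivative of the local optimal value of the mean-CVaR model with mixed-integer recourse under contamination. As in the original theorem, the recourse matrices are rational, complete recourse and dual feasibility are assumed, and the first-stage decisions are restricted to a compact set. The proof uses Fatou's lemma and a single level set of the objective function. It needs no continuity with respect to the probability measure and no stability theory for optimal solutions. The two distributions are only required to have finite first moments, so both may be discrete. The same argument gives the derivative with respect to the risk-aversion parameter at zero.

*Keywords:* mean-CVaR model, mixed-integer recourse, contamination, directional derivative, lower semicontinuity

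*Classification:* 90C15, 90C11, 90C31

## 1. INTRODUCTION

The distribution entering a stochastic program is seldom known exactly, so one wants to know how the optimal value reacts when it is changed. The contamination technique of Dupačová [8, 9] mixes the reference distribution with a stress distribution. It bounds the optimal value of the mixed problem by means of a directional derivative at the reference distribution. For risk-neutral programs with mixed-integer recourse, this derivative was found by Dobiáš [7].

Schultz and Tiedemann [14] introduced the mean-risk model with Conditional Value at Risk (CVaR) and mixed-integer recourse. Branda [4, Theorem 3.1] obtained the contamination derivative for this model with a random technology matrix, and his proof is the only one known to us. It first establishes joint continuity of the objective in the decision and the measure, using results of Schultz [13]. It then bounds Value at Risk uniformly by Prohorov's theorem and derives upper semicontinuity of the solution mapping from Berge's theory. Finally, it passes to the limit along the solutions of the contaminated problems. Claus, Krätschmer and Schultz [5] later unified continuity results of this type. They too require the discontinuities of the recourse function to have probability zero, but they remark that an approach through lower semicontinuity might relax this condition [5, Remark 1].

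We show that none of those four steps is needed. Along a contamination path the objective is a convex combination of two fixed functions. It is enough that both are lower semicontinuous with compact level sets, and one two-sided estimate of the integrand yields this. The derivative is then obtained by splitting the feasible set along one level set, without examining any solution of a contaminated problem.

The ingredients are classical, and our contribution is the reduction of the theorem to them. The properties of the mixed-integer value function go back to Meyer [10] and to Blair and Jeroslow [3]. Fatou's lemma is the standard way to obtain lower semicontinuity of recourse functionals, cf. [13, 14]. Lemma 3.1 is a semicontinuous relative of Danskin's theorem [6]. It is known in substance from the viscosity selection principle of Attouch [2] and from asymptotic developments by Γ-convergence [1]. We prove all of these facts in the form needed, so no cited result enters the proofs.

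Section 2 describes the model and establishes the two properties of its objective. Section 3 derives the formulas for the derivatives and compares their assumptions with those of [4].

## 2. MEAN–CVAR MODEL

### 2.1. Loss function and objective

Let $W$ and $W'$ be matrices of sizes $s\times m$ and $s\times m'$, with cost vectors $q$ and $q'$. Put $A=(W\ \ W')$, $\bar q=(q,q')$ and $Y=\mathbb Z^m_+\times\mathbb R^{m'}_+$. The second-stage value function is

$$\Phi(z)=\inf\{\bar q^Tw:\ w\in Y,\ Aw=z\},\qquad z\in\mathbb R^s .$$

As in [4], the entries of $A$ are rational throughout, and we use the assumptions

(A1) *complete recourse:* $A(Y)=\mathbb R^s$;

(A2) *dual feasibility:* $A^Tu\le\bar q$ for some $u\in\mathbb R^s$.

The random data $\xi=(h,T)$ consist of a vector $h\in\mathbb R^s$ and an $s\times n$ matrix $T$. For a fixed $c\in\mathbb R^n$, the loss caused by a decision $x$ is

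$$Z(x,\xi)=c^Tx+\Phi(h-Tx).$$

We write $\mathcal P_1$ for the set of Borel probability measures $\mu$ on $\mathbb R^{s(n+1)}$ with $\int(\|h\|+\|T\|)\,\mu(\mathrm d\xi)<\infty$.

Fix a level $\alpha\in(0,1)$. For a risk-aversion parameter $\rho\in[0,1]$ and $\mu\in\mathcal P_1$, the objective is

$$f(\eta,x;\rho,\mu)=\int\Big\{(1-\rho)Z(x,\xi)+\rho\Big(\eta+\frac{[Z(x,\xi)-\eta]^+}{1-\alpha}\Big)\Big\}\,\mu(\mathrm d\xi).\tag{1}$$

Minimizing over $\eta\in\mathbb R$ gives the weighted sum of the mean and the CVaR of the loss [12].

Let $X\subset\mathbb R^n$ be the closed set of feasible decisions. Let $V\subset\mathbb R^n$ be a bounded open set such that the compact set $D=X\cap\operatorname{cl}V$ is nonempty. The local optimal value and the local solution set are

$$\begin{aligned}
\varphi_V(\rho,\mu)&=\inf\{f(\eta,x;\rho,\mu):\ (\eta,x)\in\mathbb R\times D\},\\
\Psi_V(\rho,\mu)&=\{(\eta,x)\in\mathbb R\times D:\ f(\eta,x;\rho,\mu)=\varphi_V(\rho,\mu)\}.
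\end{aligned}$$

### 2.2. Mixed–integer value function

The next statement is standard background, cf. [3, 10]. We include a proof for completeness. It uses the familiar device of subtracting integer recession directions.

**Proposition 2.1.** Under (A1) and (A2), the function $\Phi$ is finite and lower semicontinuous, and $|\Phi(z)|\le\beta(1+\|z\|)$ for some constant $\beta$ and all $z$.

*Proof.* Call a nonzero integer vector $g\ge0$ with $Ag=0$ a *cycle*. Call $w\in Y$ *reduced* if no cycle satisfies $g\le w$. Subtracting a cycle $g\le w$ from $w$ preserves feasibility and lowers the sum of the coordinates by at least one. It does not raise the cost, because $\bar q^Tg\ge u^TAg=0$. Hence only reduced vectors matter in the definition of $\Phi$.

We claim that $\|w\|\le L(1+\|Aw\|)$ for some constant $L$ and all reduced $w$. Otherwise there are reduced $w_k$ with $\|w_k\|>k(1+\|Aw_k\|)$, and we may assume that $w_k/\|w_k\|\to d$. Then $d\ge0$, $d\ne0$ and $Ad=0$. Let $J=\{j:d_j>0\}$. The subspace $\{g:\ Ag=0,\ g_j=0\text{ for }j\notin J\}$ is given by rational equations, so its rational points are dense in it. Taking one close to $d$ and clearing denominators, we get a cycle $g$ supported on $J$. The coordinates of $w_k$ in $J$ tend to infinity, so $g\le w_k$ for large $k$, a contradiction.

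Consequently,

$$\Phi(z)=\min\{\bar q^Tw:\ w\in Y,\ Aw=z,\ \|w\|\le L(1+\|z\|)\},$$

where the set is compact and, by (A1), nonempty. This gives the bound with $\beta=L\|\bar q\|$. If $z_k\to z$ and $\Phi(z_k)\le r$, the corresponding minimizers are bounded. Any of their cluster points is feasible for $z$ and costs at most $r$. Thus $\Phi$ is lower semicontinuous. □

### 2.3. Level sets of the objective

By a level set of a function $b$ we mean a set $\{b\le r\}$ with $r\in\mathbb R$.

**Proposition 2.2.** Suppose that (A1) and (A2) hold, $\mu\in\mathcal P_1$ and $\rho\in[0,1]$. Then $f(\cdot,\cdot\,;\rho,\mu)$ is finite and lower semicontinuous on $\mathbb R\times D$. If $\rho>0$, its level sets in $\mathbb R\times D$ are compact.

*Proof.* Since $D$ is bounded, Proposition 2.1 gives a constant $\gamma$ with $|Z(x,\xi)|\le B(\xi):=\gamma(1+\|h\|+\|T\|)$ for all $x\in D$. The function $B$ is $\mu$-integrable. The integrand in (1) equals

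$$G=(1-\rho)Z+\rho\max\Big\{\eta,\ \frac{Z-\alpha\eta}{1-\alpha}\Big\}.$$

Like $Z$, it is lower semicontinuous in $(\eta,x,\xi)$, and in particular Borel. Moreover,

$$\rho\alpha|\eta|-\frac{B}{1-\alpha}\ \le\ G\ \le\ \frac{|\eta|+B}{1-\alpha}.\tag{2}$$

For the left inequality, use the first entry of the maximum when $\eta\ge0$ and the second when $\eta<0$.

By (2), $f$ is finite. Fatou's lemma, applied to $G+B/(1-\alpha)\ge0$, shows that $f$ is lower semicontinuous. If $\rho>0$, integrating the left inequality in (2) bounds $\eta$ on each level set. The level sets are therefore closed and bounded. □

For $\rho=0$ the objective does not depend on $\eta$, and $D$ is compact. So $\varphi_V(\rho,\mu)$ is finite and $\Psi_V(\rho,\mu)$ is nonempty for every $\rho\in[0,1]$.

## 3. CONTAMINATION AND DIFFERENTIABILITY

### 3.1. Contaminated problem

For $\mu,\nu\in\mathcal P_1$ and $t\in[0,1]$, put $\mu^t=(1-t)\mu+t\nu\in\mathcal P_1$. By (1),

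$$f(\eta,x;\rho,\mu^t)=(1-t)f(\eta,x;\rho,\mu)+tf(\eta,x;\rho,\nu).\tag{3}$$

We are looking for

$$\varphi_V'(\rho,\mu;\nu-\mu)=\lim_{t\to0_+}\frac{\varphi_V(\rho,\mu^t)-\varphi_V(\rho,\mu)}{t}.$$

As an infimum of affine functions, $t\mapsto\varphi_V(\rho,\mu^t)$ is concave. The derivative therefore supplies the upper estimate in the contamination bounds

$$(1-t)\varphi_V(\rho,\mu)+t\varphi_V(\rho,\nu)\le\varphi_V(\rho,\mu^t)\le\varphi_V(\rho,\mu)+t\varphi_V'(\rho,\mu;\nu-\mu).$$

### 3.2. Derivatives of the local optimal value

**Lemma 3.1.** Let $a$ and $b$ be finite lower semicontinuous functions on a closed subset $S$ of a Euclidean space. Suppose that the set $M$ of minimizers of $a$ is nonempty and that the level sets of $b$ are compact. Then $v(t)=\inf_S\{(1-t)a+tb\}$ satisfies

$$\lim_{t\to0_+}\frac{v(t)-v(0)}{t}=\min_M b-v(0).$$

*Proof.* Subtracting $v(0)$ from both functions, we may assume that $\min_S a=0$. The function $b$ attains its minimum on $S$ and also on the closed set $M$. Call the latter minimum $b_M$. Evaluating at a point of $M$ where $b=b_M$ gives $v(t)\le t\,b_M$.

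Fix $r<b_M$. The compact set $K=\{b\le r\}$ is disjoint from $M$, so $a\ge\delta$ on $K$ for some $\delta>0$. Hence

$$(1-t)a+tb\ \ge\ \begin{cases}(1-t)\delta+t\min_S b&\text{on }K,\\ tr&\text{on }S\setminus K.\end{cases}$$

For small $t>0$ the first bound exceeds the second, and then $r\le v(t)/t\le b_M$. Since $r<b_M$ was arbitrary, $v(t)/t\to b_M$. □

**Theorem 3.2.** In the model of Section 2.1, suppose that (A1) and (A2) hold, $\mu,\nu\in\mathcal P_1$ and $\rho\in[0,1]$. Then the directional derivative exists and

$$\varphi_V'(\rho,\mu;\nu-\mu)=\min_{(\eta,x)\in\Psi_V(\rho,\mu)}f(\eta,x;\rho,\nu)-\varphi_V(\rho,\mu).$$

*Proof.* Take $a=f(\cdot,\cdot\,;\rho,\mu)$ and $b=f(\cdot,\cdot\,;\rho,\nu)$. If $\rho>0$, let $S=\mathbb R\times D$. If $\rho=0$, neither function depends on $\eta$, and we let $S=\{0\}\times D$. In both cases $a$ and $b$ are finite and lower semicontinuous with compact level sets, by Proposition 2.2. By (3), $v(t)=\varphi_V(\rho,\mu^t)$, and Lemma 3.1 gives the formula. □

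The derivative in the risk-aversion parameter [4, Theorem 3.2] follows in the same way.

**Theorem 3.3.** In the model of Section 2.1, suppose that (A1) and (A2) hold and $\mu\in\mathcal P_1$. Then

$$\lim_{\rho\to0_+}\frac{\varphi_V(\rho,\mu)-\varphi_V(0,\mu)}{\rho}=\min_{(\eta,x)\in\Psi_V(0,\mu)}f(\eta,x;1,\mu)-\varphi_V(0,\mu).$$

*Proof.* The objective is affine in $\rho$. By Proposition 2.2, Lemma 3.1 applies on $S=\mathbb R\times D$ with $a=f(\cdot,\cdot\,;0,\mu)$ and $b=f(\cdot,\cdot\,;1,\mu)$. □

**Remark 3.4.** Theorem 3.2 contains [4, Theorem 3.1]. Besides rationality, (A1) and (A2), that theorem assumes the following:

(i) $\mu$ and $\nu$ have bounded moments of some order $p>1$;

(ii) for each $x\in X$, the set of $(h,T)$ such that $\Phi$ is discontinuous at $h-Tx$ is $\mu$-null;

(iii) $\Psi_V(\rho,\mu)$ is a complete local minimizer set (cf. [11]), that is, $\emptyset\ne\Psi_V(\rho,\mu)\subset\mathbb R\times V$.

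Condition (i) implies $\mu,\nu\in\mathcal P_1$, and (iii) implies $D\neq\emptyset$. We have used nothing else from (i)–(iii).

**Remark 3.5.** Condition (iii) makes $\varphi_V$ the value of genuine local minimizers. If it holds for $\mu$, it also holds for $\mu^t$ with $t$ small. To see this, use $a$, $b$ and $S$ from the proof of Theorem 3.2, normalized so that $\min_S a=0$. For $0<t<1$, a minimizer of $(1-t)a+tb$ satisfies $(1-t)a+tb\le t\,b_M$, and hence $b\le b_M$. The compact set $\{b\le b_M\}\setminus(\mathbb R\times V)$ is disjoint from $M$, so $a$ is bounded away from zero on it. On this set $(1-t)a+tb>t\,b_M$ for all small $t$, so it contains no minimizer.

**Remark 3.6.** Danskin's theorem for continuous objectives cannot replace Lemma 3.1, even under (i)–(iii). Take $A=(1\ \ {-1})$, $\bar q=(1,0)$ and $Y=\mathbb Z_+\times\mathbb R_+$, so that $\Phi(z)=\max\{\lceil z\rceil,0\}$. Let $c=T=1$, $X=[0,1]$, $V=(-1,2)$ and $\rho=0$. Let $h$ be uniform on $[0,1]$ under $\mu$ and equal to $1/2$ under $\nu$. Conditions (i)–(iii) hold, and

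$$f(\eta,x;0,\mu)=1,\qquad f(\eta,x;0,\nu)=x+\mathbf 1_{\{x<1/2\}}.$$

The derivative equals $-1/2$. The minimum in Theorem 3.2 is attained only at $x=1/2$, where the second function jumps.

## REFERENCES

[1] G. Anzellotti and S. Baldo: Asymptotic development by Γ-convergence. Appl. Math. Optim. *27* (1993), 105–123.

[2] H. Attouch: Viscosity solutions of minimization problems. SIAM J. Optim. *6* (1996), 769–806.

[3] C. E. Blair and R. G. Jeroslow: The value function of a mixed integer program: I. Discrete Mathematics *19* (1977), 121–138.

[4] M. Branda: Local stability and differentiability of the Mean–Conditional Value at Risk model defined on the mixed–integer loss functions. Kybernetika *46* (2010), 3, 362–373.

[5] M. Claus, V. Krätschmer, and R. Schultz: Weak continuity of risk functionals with applications to stochastic programming. arXiv:1611.08434, 2016.

[6] J. M. Danskin: The theory of max-min, with applications. SIAM J. Appl. Math. *14* (1966), 641–664.

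[7] P. Dobiáš: Contamination for stochastic integer programs. Bulletin of the Czech Econometric Society *10* (2003), No. 18.

[8] J. Dupačová: Stability in stochastic programming with recourse. Contaminated distributions. Mathematical Programming Study *27* (1986), 133–144.

[9] J. Dupačová: Stability and sensitivity analysis for stochastic programming. Ann. Oper. Res. *27* (1990), 115–142.

[10] R. R. Meyer: On the existence of optimal solutions to integer and mixed-integer programming problems. Mathematical Programming *7* (1974), 223–235.

[11] S. M. Robinson: Local epi-continuity and local optimization. Mathematical Programming *37* (1987), 208–222.

[12] R. T. Rockafellar and S. Uryasev: Conditional value-at-risk for general loss distributions. J. Banking and Finance *26* (2002), 1443–1471.

[13] R. Schultz: On structure and stability in stochastic programs with random technology matrix and complete integer recourse. Mathematical Programming *70* (1995), 73–89.

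[14] R. Schultz and S. Tiedemann: Conditional value-at-risk in stochastic programs with mixed-integer recourse. Mathematical Programming, Ser. B *105* (2006), 365–386.
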